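\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{Event-Triggered Safe Boundary Control of the Stefan PDE System with Actuator Dynamics of Any Order: Decay Rate versus Dwell-Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how fast the one-phase Stefan system can be safely stabilized when its heat flux $q$ is produced by a linear actuator $p(d/dt)q=U$ of order $n\ge1$ with a piecewise constant input. Safety means that the liquid never drops below the melting temperature and the interface never passes its setpoint. The dwell-time $\tau$ is arbitrary if the poles are real, and is at most a quarter of the shortest oscillation period otherwise. We assume that the initial actuator state can be brought to rest in $n$ steps with nonnegative flux and within the energy budget. A feedback that both heats and cools is shown to be safe and exponentially stabilizing at a rate $\lambda^*(\tau)$ given by a scalar equation. No safe input updated on a clock of period $\tau$ is faster. In normalized units, $\lambda^*(\tau)=\pi^2-K_p\tau^{n+3/2}+O(\tau^{n+5/2})$ as $\tau\to0$, where $K_p$ is given by an extreme value of the Hurwitz zeta function. The loss vanishes exactly when $-\pi^2$ is an actuator pole. No triggering mechanism with average event rate at most $1/\tau$ improves the order of the loss. For the integrator actuator of Koga, Demir, and Krstic, no mechanism with dwell-time $\tau$ improves its constant. If cooling is forbidden, the best rate is $\pi^2/4$, and $n+2$ updates attain it.
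\end{abstract}

\section{Introduction}

A controller is safe if it keeps the state inside a prescribed set, and Control Barrier Functions (CBFs) are a standard way to certify this \cite{ames}. In the Stefan model of melting, the constraints are part of the physics, since the equations cease to describe the material once the liquid is cooled below its melting point. Backstepping controllers that respect these constraints were designed in \cite{kdk19}. They were extended to first- and second-order actuators in \cite{kk23}, and to higher-order interface dynamics in \cite{kk25,kk26}.

A digital controller changes its output only at isolated times. Event-triggered control selects these times from the state \cite{tabuada}. It has been combined with CBFs \cite{taylor} and with boundary control of parabolic PDEs \cite{espitia}. For the Stefan system with direct flux actuation, sampled-data control is treated in \cite{kkk}, and event-triggered control in \cite{rd1,rd2}.

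The closest work is that of Koga, Demir, and Krstic \cite{source}. For an integrator actuator, they prove safety, exponential stability, and the existence of a minimum dwell-time. Their dwell-time bound is smaller than $1/c_1$, where $c_1$ is a control gain. In the units of Section II, the decay rate certified by their proof is at most $1/16$. Their result does not say which rates are possible for a given dwell-time, or how the answer depends on the actuator.

Positivity constraints are known to slow down the control of heat equations. Loh\'eac, Tr\'elat, and Zuazua \cite{ltz} showed that they force a positive controllability time; see also \cite{pz}. The test against the first eigenfunction in Lemma~\ref{lem:basic}(b) comes from that line of work. We also borrow exponential splines \cite{schoenberg}, the variation-diminishing property of log-concave kernels \cite{karlin}, and Landau's theorem on Laplace transforms \cite{widder}. Our critical rate is an intersample zero of a sampled transfer function, related to the zeros studied in \cite{astrom}.

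The contributions of this paper are the following. Items (i) and (ii) hold under Assumptions~\ref{as:init}--\ref{as:act}, which cover every initial condition of \cite{source} whenever $\tau\le2/c_1$.
\begin{enumerate}
\item[(i)] Under the constraints guaranteed in \cite[Theorem 1]{source}, which include a nonnegative flux, $n+2$ updates give the best possible rate $\pi^2/4$ (Theorem~\ref{th:heat}).
\item[(ii)] When cooling is allowed, one event-triggered switch raises the rate to $\lambda^*(\tau)\in(\pi^2/4,\pi^2]$ without violating the temperature and interface constraints. This rate is optimal among inputs updated on the clock (Theorems~\ref{th:main} and \ref{th:clock}).
\item[(iii)] As $\tau\to0$, the order of the loss $\pi^2-\lambda^*(\tau)$ is optimal among all schedules with average event rate at most $1/\tau$. For the plant of \cite{source}, its leading constant is optimal among all schedules with dwell-time $\tau$ (Theorem~\ref{th:any}).
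\end{enumerate}

\section{Stefan Model and Constraints}

We normalize the model of \cite{source}. In the notation of that paper, lengths are divided by the setpoint $s_{\rm r}<L$, times are divided by $s_{\rm r}^2/\alpha$, and $u=\beta(T-T_{\rm m})/\alpha$, $q=\beta s_{\rm r}q_{\rm c}/(\alpha k)$. With $D=d/dt$, the plant is
\begin{align}
&u_t=u_{xx}\quad(0<x<s(t)),\qquad -u_x(0,t)=q(t),\qquad u(s(t),t)=0,\qquad \dot s=-u_x(s(t),t),\label{plant}\\
&p(D)q=U,\qquad p(z)=\prod_{i=1}^n(z+a_i),\quad n\ge1,\label{act}
\end{align}
where $p$ has real coefficients. The actuator of \cite{source} is $p(z)=z$. The input $U$ is piecewise constant, with finitely many updates in each bounded interval. The setpoint is $s=1$.

\begin{assum}\label{as:init}
$0<s_0:=s(0)\le1$, and $u(\cdot,0)\in C^1[0,s_0]$ is nonnegative and vanishes at $s_0$.
\end{assum}

\begin{lemma}[\cite{fp}; {\cite[Lemma 1]{source}}]\label{lem:wp}
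Under Assumption~\ref{as:init}, for each continuous $q$, problem \eqref{plant} has a unique classical solution on a maximal time interval. If this interval is bounded, then $\liminf s=0$ or $\limsup|\dot s|=\infty$ at its end. If $q\ge0$, the solution is global and $u\ge0$.
\end{lemma}

A solution is \emph{safe} if $u\ge0$ and $s\le1$ at all times. Then $\dot s\ge0$, and both validity conditions of \cite{source} hold. Extend $u$ by zero to $[0,1]$, write $u[t]=u(\cdot,t)$ and $\mathbf q=(q,\dots,q^{(n-1)})$, and define
\[
X=1-s,\qquad \sigma=X-\int_0^1u\,dx,\qquad f(t)=u(0,t),\qquad m(t)=\int_0^1u\sin\pi x\,dx,
\]
\[
\Phi=\|u[t]\|_{L^2}^2+X^2+|\mathbf q|^2 .
\]
The energy deficit $\sigma$ satisfies $\dot\sigma=-q$. The CBF conditions $q\ge0$ and $\sigma\ge0$ of \cite{source} are sufficient for safety. The \emph{decay rate} of a solution is the supremum of all $b$ with $\Phi(t)=O(e^{-2bt})$. A rate $b$ corresponds to $\alpha b/s_{\rm r}^2$ in physical time.

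While a solution is safe, it satisfies $u_t-u_{xx}=-\dot s\,\delta_{s(t)}$ on $(0,1)$. It therefore lies below the solution of the linear heat equation with the same flux and with value zero at $x=1$. In particular,
\begin{equation}\label{smooth}
\|u[t]\|_\infty\le C\Big(\|u[t']\|_{L^1}+\sup_{[t',t]}|q|\Big),\qquad 1\le t-t'\le2 .
\end{equation}
For $k\ge0$ let $\omega_k=(k+\frac12)\pi$, $\mu_k=\omega_k^2$, and $y_k=\int_0^1u\cos\omega_kx\,dx$. Then $u=2\sum_ky_k\cos\omega_kx$ and
\begin{equation}\label{modes}
\dot y_k=-\mu_ky_k+q-\dot s\cos\omega_ks,\qquad |\cos\omega_ks|\le(\omega_kX)^{1/2}.
\end{equation}
We call the last term of the differential equation the \emph{sink}. Define the two-sided kernel
\[
R(x,t)=\begin{cases}2e^{-\mu_0t}\cos\omega_0x,&t<0,\\ -2\sum_{k\ge1}e^{-\mu_kt}\cos\omega_kx,&t>0,\end{cases}
\qquad R(t)=R(0,t).
\]
We have $|R(x,t)|\le|R(t)|$, and $e^{\lambda t}R(t)$ is integrable for $\mu_0<\lambda<\mu_1$. For $-\mu_1<\operatorname{Re}z<-\mu_0$,
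\begin{equation}\label{G}
\int_{\mathbb R}R(t)e^{-zt}dt=-G(z),\qquad G(z)=\sum_{k\ge0}\frac2{z+\mu_k}=\frac{\tanh\sqrt z}{\sqrt z}.
\end{equation}
All convolutions are in time, and $q$ and $f$ are extended by zero to $t<0$.

\begin{lemma}\label{lem:basic}
A safe solution has the following properties.
\begin{enumerate}
\item[(a)] For $t\ge1$, $\dot s(t)\le C\sup_{t-1\le t'\le t}\|u[t']\|_\infty$, where $C$ depends only on a lower bound for $s(t)$. This needs safety only up to time $t$.
\item[(b)] If $s_0<1$ and $s(t)\to1$, then $e^{ct}m(t)\to\infty$ for every $c>\pi^2$. Hence the decay rate is at most $\pi^2$. If also $q\ge0$, it is at most $\pi^2/4$.
\item[(c)] Suppose $\dot sX^{1/2}\le d\,e^{-ct}$ with $\mu_0<c<\mu_1$, and $q,y_0=O(e^{-c't})$ for some $c'>\mu_0$. Then, uniformly in $x$ and $t>0$,
\begin{equation}\label{rep}
u(x,t)=-(R(x,\cdot)*q)(t)+2\sum_{k\ge1}y_k(0)e^{-\mu_kt}\cos\omega_kx+O(d\,e^{-ct}),
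\end{equation}
with an implied constant that depends only on $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\bar M$ be the supremum. For $t'\in(t-1,t]$, the maximum principle gives
\[
u(x,t')\le \bar M\operatorname{erf}\Big(\frac{s(t)-x}{2\sqrt{t'-t+1}}\Big)\Big/\operatorname{erf}\Big(\frac{s(t)}2\Big),\qquad 0\le x\le s(t').
\]
Both sides vanish at $(s(t),t)$. Compare their slopes there.

(b) Fix $t_1$ and put $\ell=s(t_1)$. For $t\ge t_1$, the function $m_\ell=\int_0^\ell u\sin(\pi x/\ell)dx$ satisfies $\dot m_\ell\ge-(\pi/\ell)^2m_\ell$ and $m_\ell\le Cm$. Since the interface moves, $u[t]\ne0$ at some time. By the differential inequality, this persists at all later times. We can therefore take $\ell$ arbitrarily close to $1$ with $m_\ell(t_1)>0$. If $q\ge0$, the same argument applies to $\int_0^\ell u\cos(\pi x/2\ell)dx$, with rate $(\pi/2\ell)^2$.

(c) Integrate \eqref{modes} backward from infinity for $k=0$ and forward from zero for $k\ge1$. The sinks contribute at most $2d\,e^{-ct}\sum_k\omega_k^{1/2}/|\mu_k-c|$.
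\end{proof}

\section{Event-Triggered Control Design}

The controller updates $U$ only at multiples of a prescribed $\tau>0$. Its dwell-time is thus at least $\tau$, and Zeno behavior cannot occur.

\begin{assum}\label{as:tau}
$\tau|\operatorname{Im}a_i|\le\pi/2$ for all $i$. This is no restriction when the poles are real.
\end{assum}

\subsection{Flux Pulses}

Put $a_0=0$, $P(z)=zp(z)$, and $E_i(t)=e^{-a_it}\mathbf 1_{[0,\tau]}(t)$. Define the exponential B-spline $B$ and its transform by
\[
B=E_0*\cdots*E_n,\qquad \hat B(z)=\int B(t)e^{-zt}dt=\prod_{i=0}^n\frac{1-e^{-(z+a_i)\tau}}{z+a_i}.
\]
Each real factor $E_i$ is log-concave. A conjugate pair $a\pm\ii\omega$ contributes $e^{-at}\omega^{-1}\sin(\omega\min\{t,2\tau-t\})$ on $[0,2\tau]$, which is log-concave by Assumption~\ref{as:tau}. Convolution preserves log-concavity \cite{karlin}. Hence $B$ is log-concave and is positive exactly on $(0,(n+1)\tau)$.

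Since $(D+a_i)E_i=\delta_0-e^{-a_i\tau}\delta_\tau$, the input $p(D)B$ is constant between clock times and equals $1$ on $(0,\tau)$. By Assumption~\ref{as:tau}, no two of $a_0,\dots,a_n$ differ by a nonzero multiple of $2\pi\ii/\tau$, so the sampled actuator is controllable. The actuator states along $B$ at times $\tau,\dots,n\tau$ arise from the columns of the controllability matrix by a unit triangular transformation. They therefore form a basis.

It follows that the fluxes produced by inputs updated on the clock are exactly
\begin{equation}\label{spline}
q(t)=\sum_{j\ge-n}v_jB(t-j\tau),\qquad t\ge0 .
\end{equation}
The map from $(v_{j-n},\dots,v_{j-1})$ to $\mathbf q(j\tau)$ is a fixed linear bijection. Choosing $U$ at time $j\tau$ is the same as choosing $v_j$.

Let $q^{[j]}(t)=\sum_{i<j}v_iB(t-i\tau)$. For $t\ge j\tau$, this is the flux obtained by bringing the actuator from $\mathbf q(j\tau)$ to rest in $n$ steps. The feedback uses two functions of the state at time $j\tau$:
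\[
\hat\sigma_j=\sigma(j\tau)-\int_{j\tau}^\infty q^{[j]}dt,\qquad
\hat y_j=y_0(j\tau)+\int_{j\tau}^\infty e^{\mu_0(t-j\tau)}q^{[j]}dt .
\]
With $r_0=e^{-\mu_0\tau}$, the equations $\dot\sigma=-q$ and \eqref{modes} give
\begin{equation}\label{disc}
\hat\sigma_{j+1}=\hat\sigma_j-\hat B(0)v_j,\qquad
\hat y_{j+1}=r_0\big(\hat y_j+\hat B(-\mu_0)v_j\big)-d_j,
\end{equation}
where $d_j=\int_{j\tau}^{(j+1)\tau}e^{-\mu_0((j+1)\tau-t)}\dot s\cos(\omega_0s)\,dt$.

\begin{assum}\label{as:act}
$q^{[0]}(t)\ge0$ for $t\ge0$, and $\hat\sigma_0\ge0$.
\end{assum}

For an actuator initially at rest, this is the setpoint condition $\sigma(0)\ge0$ of \cite{source}. For $p(z)=z$ it reads
\begin{equation}\label{dom}
0\le q(0)\le2\sigma(0)/\tau .
\end{equation}
The hypothesis $0\le q(0)\le c_1\sigma(0)$ of \cite{source} implies \eqref{dom} for every $\tau\le2/c_1$.

\subsection{Critical Rate}

For $\mu_0<\lambda<\mu_1$ let
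\[
g_\lambda(t)=\sum_{j\in\mathbb Z}e^{-\lambda j\tau}B(t-j\tau)>0,\qquad f_\lambda=R*g_\lambda .
\]
The function $f_\lambda$ is the boundary temperature of the linearized plant under the cooling flux $-g_\lambda$. Expanding the periodic function $e^{\lambda t}g_\lambda$ in a Fourier series and using \eqref{G}, we get $f_\lambda(t)=\tau^{-1}e^{-\lambda t}H(t/\tau,\lambda)$, where
\begin{equation}\label{H}
H(\theta,\lambda)=-\sum_{l\in\mathbb Z}G(z_l)\hat B(z_l)e^{2\pi\ii l\theta},\qquad z_l=-\lambda+2\pi\ii l/\tau .
\end{equation}

\begin{lemma}\label{lem:cross}
Let $\max\{\rho_j,0\}$ be nondecreasing in $j\in\mathbb Z$, and define $\rho(t)$ by
\[
\rho(t)g_\lambda(t)=\sum_j\rho_je^{-\lambda j\tau}B(t-j\tau).
\]
Suppose $|\rho g_\lambda|\le Ce^{-\lambda't}$ on $\mathbb R$ for some $\lambda'\in(\mu_0,\mu_1)$. Then $\max\{\rho(t),0\}$ is nondecreasing, and wherever $\rho(t)>0$,
\begin{equation}\label{cross}
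(R*(\rho g_\lambda))(t)\ge\rho(t)f_\lambda(t)+2\int_t^\infty\big(\rho(t')-\rho(t)\big)g_\lambda(t')\,dt' .
\end{equation}
\end{lemma}

\begin{proof}
Fix a level $\ell\ge0$. Apart from trivial cases, $\rho_j>\ell$ exactly when $j\ge J$, for some $J$. The function $(\rho-\ell)g_\lambda$ is then nonpositive for $t\le J\tau$ and positive for $t\ge(J+n)\tau$. Between these times, log-concavity shows that $B(t-j\tau)/B(t-J\tau)$ is nondecreasing for $j>J$ and nonincreasing for $j<J$. Hence $(\rho-\ell)g_\lambda/B(t-J\tau)$ is nondecreasing there. So $\rho$ stays above $\ell$ once it exceeds $\ell$, which proves the first claim.

If $\rho(t)>0$, it follows that $R(t-t')(\rho(t')-\rho(t))\ge0$ for all $t'\ne t$. Integrate this against $g_\lambda$ and use $R\ge2$ on $(-\infty,0)$.
\end{proof}

The behavior for small $\tau$ involves the $1$-periodic function
\[
Z(\theta)=\sum_{l\ne0}\frac{e^{2\pi\ii l\theta}}{(2\pi\ii l)^{n+3/2}}=\frac{\zeta(-n-\frac12,\theta)}{\Gamma(n+\frac32)},\qquad0<\theta\le1 .
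\]
The second equality is Hurwitz's formula \cite[Theorem 12.6]{apostol}.

\begin{lemma}\label{lem:rate}
Under Assumption~\ref{as:tau}, the equation
\begin{equation}\label{crit}
\min_\theta H(\theta,\lambda)=0
\end{equation}
has exactly one root $\lambda^*(\tau)$ in $(\pi^2/4,\pi^2]$. The minimum is positive to the left of the root and negative to its right. Moreover, $\lambda^*(\tau)=\pi^2$ if and only if $p(-\pi^2)=0$. As $\tau\to0$,
\begin{equation}\label{asym}
\lambda^*(\tau)=\pi^2-K_p\tau^{n+3/2}+O(\tau^{n+5/2}),\qquad K_p=2\pi^2\max_\theta\big[P(-\pi^2)Z(\theta)\big].
\end{equation}
\end{lemma}

\begin{proof}
The mean of $H(\cdot,\lambda)$ is $-\hat B(-\lambda)\tan\sqrt\lambda/\sqrt\lambda$. It tends to $+\infty$ as $\lambda\downarrow\mu_0$, while the rest of \eqref{H} stays bounded. At $\lambda=\pi^2$ the mean is zero. Hence a root exists.

The value $\pi^2$ is a root exactly when $H(\cdot,\pi^2)\equiv0$. For $l\ne0$ we have $G(z_l)\ne0$ and $\hat B(z_l)=\prod_i(1-e^{(\lambda-a_i)\tau})/P(z_l)$. By Assumption~\ref{as:tau}, this happens exactly when some $a_i$ equals $\pi^2$.

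Suppose $f_\lambda\ge0$ and $\mu_0<\lambda'<\lambda$. Lemma~\ref{lem:cross} with $\rho_j=e^{(\lambda-\lambda')j\tau}$ gives $f_{\lambda'}>0$. This proves uniqueness and the sign statements.

Uniformly in $l\ne0$ and $\lambda\in(\mu_0,\pi^2]$, we have $G(z_l)/P(z_l)=(2\pi\ii l/\tau)^{-n-3/2}(1+O(\tau))$. Therefore
\[
\frac{H(\theta,\lambda)}{\hat B(-\lambda)}=-\frac{\tan\sqrt\lambda}{\sqrt\lambda}-P(-\lambda)Z(\theta)\tau^{n+3/2}+O(\tau^{n+5/2}).
\]
The first term on the right is bounded away from zero except near $\pi^2$, where it has a zero with slope $-1/(2\pi^2)$. This gives \eqref{asym}.
\end{proof}

\subsection{Control Law and Triggering Condition}

The controller starts in the \emph{heating mode}
\begin{equation}\label{mode1}
v_j=\hat\sigma_j/\hat B(0).
\end{equation}
For $p(z)=z$ this is the sampled law $U=\sigma/\tau^2-3q/(2\tau)$.

Let $\delta\in(0,\frac12]$, let $W\ge3$ be a multiple of $\tau$, and put $T_l=(n+1)\tau+lW$. An event is triggered at the first $T_l$, $l\ge1$, at which the interface is close to the setpoint but approaches it too slowly:
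\begin{equation}\label{trigger}
X(T_{l-1})\le\delta\qquad\text{and}\qquad X(T_l)>e^{-\pi^2W}X(T_{l-1}).
\end{equation}
From then on the controller uses the \emph{cooling mode}
\begin{equation}\label{mode2}
v_j=\kappa_1\hat\sigma_j+\kappa_2\hat y_j,\qquad
\kappa_1=\frac{(1-r_1)(1-r_2)}{(1-r_0)\hat B(0)},\qquad
\kappa_2=\frac{(r_0-r_1)(r_0-r_2)}{r_0(1-r_0)\hat B(-\mu_0)}.
\end{equation}
Here $\lambda_1=\lambda^*(\tau)$, $\lambda_2=\frac54\lambda_1$, and $r_i=e^{-\lambda_i\tau}$. These gains place the eigenvalues of \eqref{disc} at $r_1$ and $r_2$. Note that $\mu_0<\lambda_1<\lambda_2<\frac32\lambda_1<\mu_1$.

\section{Closed-Loop Analysis and Main Results}

We first analyze the two modes and then bound the rate of other controllers.

\subsection{Stabilization with Nonnegative Flux}

\begin{theorem}\label{th:heat}
Let Assumptions~\ref{as:init}--\ref{as:act} hold, and use \eqref{mode1} at all times. Then $U$ is updated at most $n+2$ times, the solution is safe, $q\ge0$, $\sigma\ge0$, and
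\[
\Phi(t)\le M\Phi(0)e^{-\pi^2t/2},
\]
where $M$ depends only on $p$ and $\tau$. If $s_0<1$, no safe solution with $q\ge0$ has a decay rate above $\pi^2/4$. For $p(z)=z$, condition \eqref{dom} is necessary for keeping $q\ge0$ and $\sigma\ge0$ when the first input value is held for at least time $\tau$.
\end{theorem}

\begin{proof}
By \eqref{disc}, $0\le v_0\le X(0)/\hat B(0)$ and $v_j=0$ for $j\ge1$. Thus $q\ge0$, the actuator is at rest from $T_0$ on, and $\sigma(t)=\int_t^\infty q\ge0$. Lemma~\ref{lem:wp} gives $u\ge0$, and so $X=\sigma+\int u\ge0$.

Comparison with the linear heat equation gives $\Phi(t)\le C\Phi(0)$ on $[0,T_0]$. For $t\ge T_0$ it gives $X\le\|u[t]\|_{L^2}\le e^{-\mu_0(t-T_0)}\|u[T_0]\|_{L^2}$. Optimality follows from Lemma~\ref{lem:basic}(b).

Finally, if $q$ is affine and nonnegative on $[0,\tau]$, then $\sigma(\tau)\le\sigma(0)-\tau q(0)/2$.
\end{proof}

\subsection{Safe Stabilization at the Critical Rate}

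A faster rate requires negative flux. The next theorem therefore gives up the sufficient conditions $q\ge0$ and $\sigma\ge0$ after the switch, and proves safety directly.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:tau} hold. There are constants $W$, $\delta$, and $M$, depending only on $p$ and $\tau$, with the following property. For every initial condition satisfying Assumptions~\ref{as:init} and \ref{as:act}, the closed-loop system \eqref{plant}, \eqref{act}, \eqref{mode1}--\eqref{mode2} has a global safe solution with dwell-time at least $\tau$, and
\[
\Phi(t)\le M\Phi(0)e^{-2\lambda^*(\tau)t},\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
The constants $C,c>0$ depend only on $p$ and $\tau$. Constants $C_W$ may also depend on $W$.

\emph{Step 1: a linear reference solution.} Let $\bar u$ solve the heat equation on $(0,1)$ with $\bar u(1,t)=0$ and $\bar u(x,0)=2\cos\omega_0x$. Let its flux $\bar q$ be generated by \eqref{mode2}, starting from rest and from $\bar\sigma(0)=0$. This corresponds to \eqref{disc} with $d_j=0$ and initial state $(0,1)$.

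The coefficients $\bar v_j$ are a combination of $r_1^j$ and $r_2^j$, with $\bar v_0=\kappa_2$ and $\sum_j\bar v_j=0$. Hence
\[
\bar v_j=-A_1r_1^j+A_2r_2^j,\qquad A_i=\kappa_2(1-r_i)/(r_1-r_2)>0 .
\]
As in \eqref{rep}, $\bar u=-R(x,\cdot)*\bar q$. Also $\bar\sigma=\int_t^\infty\bar q$. Put $\bar X=\bar\sigma+\int\bar u$ and $\bar f=\bar u(0,\cdot)$. Fix $C_0\ge10$ such that $\|\bar u[t]\|_\infty+|\bar X|\le\frac12C_0e^{-\lambda_1t}$. We claim that
\begin{equation}\label{margin}
\bar f(t)\ge c\big(f_{\lambda_1}(t)+e^{-\lambda_2t}\big),\qquad \bar X(t)\ge ce^{-\lambda_1t}.
\end{equation}

Apply Lemma~\ref{lem:cross} with $\lambda=\lambda_1$, $\rho_j=A_1-A_2(r_2/r_1)^j$ for $j\ge0$, and $\rho_j=0$ for $j<0$. Then $\bar q=-\rho g_{\lambda_1}$ and $\rho(t)\to A_1$. The set of $t\ge0$ with $\rho(t)\le0$ is a bounded initial interval. On it $\bar q\ge0$, so $\bar f\ge2e^{-\mu_0t}$.

Now let $\rho(t)>0$ and $t\in[j\tau,(j+1)\tau)$. Then $\rho(t)\le\rho_j$, and $\rho(t')\ge\rho_{j+1}$ for $t'\ge(j+n+1)\tau$. By \eqref{cross},
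\[
\bar f(t)\ge\rho(t)f_{\lambda_1}(t)+c(\rho_{j+1}-\rho_j)r_1^j .
\]
The last term is a positive constant times $r_2^j$, and $f_{\lambda_1}\ge0$ by \eqref{crit}. This proves the first bound in \eqref{margin}.

The maximum principle now gives $\bar u\ge0$. Since $\frac d{dt}(\bar X-\int x\bar u\,dx)=-\bar f$, we have
\[
\bar X(t)=\int_0^1x\bar u\,dx+\int_t^\infty\bar f\,dt' .
\]
If $\lambda_1<\pi^2$, then $f_{\lambda_1}\not\equiv0$, and the second integral is at least $ce^{-\lambda_1t}$. If $\lambda_1=\pi^2$, use the first integral. It is at least $\pi^{-1}\int\bar u\sin\pi x\,dx\ge ce^{-\pi^2t}$. This proves \eqref{margin}.

\emph{Step 2: the state at the switch.} Before the switch, Theorem~\ref{th:heat} applies. From $T_0$ on we have $\mathbf q=0$, $\sigma=0$, and $X=\|u\|_{L^1}$.

Suppose the switch occurs at $T_l$, and put $\xi=X(T_{l-1})\le\delta$. By \eqref{smooth} and Lemma~\ref{lem:basic}(a), $\|u\|_\infty+\dot s\le C\xi$ on $[T_{l-1}+2,T_l]$. Integrating \eqref{modes} over this interval gives
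\[
\sum_{k\ge1}|y_k(T_l)|\le C\big(e^{-\mu_1W}+\delta^{1/2}\big)\xi .
\]
Let $\eta\in(0,\frac12]$. Since $\mu_1>\pi^2$, we can take $W$ large and then $\delta$ small so that the right side is at most $\frac\eta4e^{-\pi^2W}\xi$. By \eqref{trigger}, this is less than $\frac\eta4X(T_l)$.

Put $A=y_0(T_l)$. From $X\le2\sum_{k\ge0}|y_k|$ we obtain $X(T_l)/4\le A\le X(T_l)$. Consequently,
\begin{equation}\label{switch}
0<A\le\delta,\qquad\sum_{k\ge1}|y_k(T_l)|\le\eta A,\qquad\sup_{[T_l-1,T_l]}\|u\|_\infty\le C_WA .
\end{equation}

\emph{Step 3: after the switch.} Move the time origin to $T_l$. By \eqref{switch}, the inequalities
\begin{equation}\label{boot}
f>0,\qquad X>0,\qquad\|u[t]\|_\infty+X<C_0Ae^{-\lambda_1t}
\end{equation}
hold at $t=0$. Let $[0,\bar t)$ be the largest interval on which the solution exists and satisfies them. On this interval, $u\ge0$ by the maximum principle, so $\dot s\ge0$ and $s\ge\frac12$. Lemma~\ref{lem:basic}(a) and \eqref{switch} give $\dot s\le C_WAe^{-\lambda_1t}$. Hence
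\[
\dot sX^{1/2}\le\ep Ae^{-3\lambda_1t/2},\qquad\ep:=\eta+C_W\delta^{1/2}.
\]

If $\bar t<\infty$, set the sinks to zero after $\bar t$, and continue \eqref{modes}, \eqref{disc}, and \eqref{mode2} as a linear system. This changes nothing on $[0,\bar t)$. We have $(\hat\sigma_0,\hat y_0)=(0,A)$ and $\sum_j|d_j|r_2^{-j}\le C\ep A$. Variation of constants in \eqref{disc} then gives a number $\vartheta$ such that
\[
v_j=A\bar v_j-\vartheta r_1^j+O(\ep Ar_2^j),\qquad|\vartheta|\le C\ep A .
\]
It follows that $q=A\bar q-\vartheta g_{\lambda_1}+O(\ep Ae^{-\lambda_2t})$ on all of $\mathbb R$. For $t<0$ this uses $\lambda_2>\lambda_1$.

The proof of \eqref{rep} uses only \eqref{modes} and the bound on the sinks, so it applies to the continued system. Together with $\sigma=\int_t^\infty q$, it gives on $[0,\bar t)$
\[
|f-A\bar f|\le C\ep A\big(f_{\lambda_1}+e^{-\lambda_2t}\big),\qquad
\|u[t]-A\bar u[t]\|_\infty+|X-A\bar X|\le C\ep Ae^{-\lambda_1t}.
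\]
Choose $\eta$, then $W$, then $\delta$, so that $\ep$ is small compared with the constants in \eqref{margin}. Then
\[
f\ge\tfrac12A\bar f,\qquad X\ge\tfrac12A\bar X,\qquad\|u[t]\|_\infty+X\le\tfrac34C_0Ae^{-\lambda_1t}.
\]
If $\bar t$ were finite, Lemma~\ref{lem:wp} would continue the solution, and \eqref{boot} would persist beyond $\bar t$. So $\bar t=\infty$. The solution is safe, and $\Phi\le CA^2e^{-2\lambda_1t}$ because $|v_j|\le CAr_1^j$.

\emph{Step 4: the uniform estimate.} Return to the original time, with $W$ and $\delta$ now fixed. In the heating mode, $X(t)\le Ce^{-\mu_0t}$ for $t\ge T_0$, because $\|u[T_0]\|_{L^1}\le1$. Thus the first condition in \eqref{trigger} holds after a number of windows that is independent of the initial condition.

Each later window that ends without a switch multiplies $X$ by at most $e^{-\pi^2W}$. Hence $X(t)\le CX(0)e^{-\pi^2t}$ up to the switch, or for all $t$ if no switch occurs. By \eqref{smooth} and Theorem~\ref{th:heat}, $\Phi(t)\le C\Phi(0)e^{-2\pi^2t}$ on the same interval. Since $A\le X(T_l)$ and $\lambda_1\le\pi^2$, Step 3 completes the proof.
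\end{proof}

\subsection{Optimality among Clocked Inputs}

The next result covers periodic sampling and every periodic event-triggered scheme. It does not depend on the information available to the controller.

\begin{theorem}\label{th:clock}
Let Assumptions~\ref{as:init} and \ref{as:tau} hold with $s_0<1$. If $U$ changes only at multiples of $\tau$, then every safe solution has decay rate at most $\lambda^*(\tau)$.
\end{theorem}

\begin{proof}
Suppose the decay rate exceeds $\lambda^*$. Put $Y=X+\int u=\sigma+2\int u\ge0$, and let $b$ be the abscissa of convergence of $\int_0^\infty Ye^{\lambda t}dt$. By Lemma~\ref{lem:basic}(b), $\lambda^*<b\le\pi^2$. Landau's theorem \cite[Ch.~II, Theorem 5b]{widder} states that the Laplace transform of a nonnegative function is singular at its finite abscissa of convergence. We shall continue the transform of $Y$ analytically across $b$.

On each clock interval, $\sigma$ lies in the finite-dimensional kernel of $DP(D)$, and $|\sigma|\le Y$. Equivalence of norms on this kernel gives $\mathbf q=O(e^{-\lambda t})$ for every $\lambda<b$. The same bound holds for $X$ by monotonicity, for $\|u\|_\infty$ by \eqref{smooth}, and for $\dot s$ by Lemma~\ref{lem:basic}(a). In particular, $Q(\lambda)=\sum_{j\ge0}v_je^{\lambda j\tau}$ converges for $\lambda<b$. By \eqref{rep},
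\begin{equation}\label{rep2}
u(x,t)=-\sum_{j\ge0}v_j\,(R(x,\cdot)*B)(t-j\tau)+O(e^{-5bt/4}),\qquad t\ge0 .
\end{equation}
For $t<0$, the sum in \eqref{rep2} is a constant multiple of $e^{-\mu_0t}\cos\omega_0x$. Its transform over $t<0$ is thus analytic for $\operatorname{Re}\lambda>\mu_0$.

Let $I_-=\{\theta\in[0,1):H(\theta,b)<0\}$ and $I_+=[0,1)\setminus I_-$. Define
\[
H_\pm(\lambda)=\int_{I_\pm}H(\theta,\lambda)\,d\theta,\qquad
F_\pm(\lambda)=\int_{t\ge0,\ t/\tau\in I_\pm+\mathbb Z}f(t)e^{\lambda t}dt .
\]
The functions $H_\pm$ are analytic near $b$. By Lemma~\ref{lem:rate}, $H_-(b)<0$. The mean of $H(\cdot,b)$ is nonnegative, so $H_+(b)>0$. By \eqref{rep2}, both $F_++QH_+$ and $F_-+QH_-$ are analytic near $b$. Hence so is $F_++\phi F_-$, where $\phi=-H_+/H_-$ and $\phi(b)>0$.

Take a small $\ep>0$, and expand
\[
\frac{F_+(\lambda)}{b+\ep-\lambda}+\frac{\phi(\lambda)}{b+\ep-\lambda}\,F_-(\lambda)
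\]
in a Taylor series at $b-\ep$. This series has radius of convergence at least $2\ep$. The coefficients of $F_\pm$ are nonnegative because $f\ge0$. If $\phi_i$ are the coefficients of $\phi$, then the $k$th coefficient of $\phi(\lambda)/(b+\ep-\lambda)$ is
\[
(2\ep)^{-k-1}\sum_{i\le k}\phi_i(2\ep)^i=(2\ep)^{-k-1}\big(\phi(b)+O(\ep)\big)>0,
\]
uniformly in $k$. There is no cancellation, so the series of $F_-$ also has radius at least $2\ep$. Thus $F_-$ continues analytically across $b$. Since $H_-(b)\ne0$, so does $Q$.

By \eqref{rep2}, the transform of $\int u$ continues across $b$. By \eqref{spline} and $\dot\sigma=-q$, so does the transform of $\sigma$. The same then holds for $Y$, which contradicts Landau's theorem.
\end{proof}

\subsection{Limits for Arbitrary Triggering Mechanisms}

We now allow updates at any times. Let $N(t)$ be the number of updates in $[0,t]$.

\begin{theorem}\label{th:any}
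Consider a safe solution under Assumption~\ref{as:init} with $s_0<1$.
\begin{enumerate}
\item[(a)] If $\limsup_{t\to\infty}N(t)/t\le1/\tau$, the decay rate is at most
\[
\pi^2-c_p\,|p(-\pi^2)|\min\{\tau,1\}^{n+3/2},
\]
where $c_p>0$ depends only on $p$.
\item[(b)] Let $p(z)=z$. There are absolute constants $C,\tau_0>0$ such that, if consecutive updates are at least $\tau$ apart and $\tau\le\tau_0$, the decay rate is at most
\[
\pi^2-K_p\tau^{5/2}+C\tau^{7/2}.
\]
\end{enumerate}
\end{theorem}

By \eqref{asym}, the bound in (b) is within $O(\tau^{7/2})$ of the rate attained in Theorem~\ref{th:main}. The proof tests the equation $P(D)q=0$, which holds between updates, and uses two lemmas. Let
\[
\Theta(t)=\sum_{k\in\mathbb Z}e^{-k^2\pi^2t}=(\pi t)^{-1/2}\sum_{k\in\mathbb Z}e^{-k^2/t}\quad(t>0),\qquad\Theta(t)=0\quad(t\le0).
\]
Define the distribution
\[
\mathcal M=DP(D)\Theta+2\pi^2P(-\pi^2)e^{-\pi^2t}\mathbf 1_{t>0}.
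\]
For $t>0$ it is a function, with
\begin{equation}\label{Mbound}
\mathcal M(t)=-2\sum_{k\ge2}k^2\pi^2P(-k^2\pi^2)e^{-k^2\pi^2t},\qquad|\mathcal M(t)|\le Ct^{-n-5/2}e^{-3\pi^2t}.
\end{equation}
We write $\mathcal L\chi=\mathcal M(-\,\cdot)*\chi$ for the adjoint convolution.

\begin{lemma}\label{lem:test}
Consider a solution as in Theorem~\ref{th:any}. Let $0<h\le1$, and let $1\le t_0<t_1<\cdots$ have gaps $h_j=t_{j+1}-t_j\in[h,2h]$. Let $\chi_j$ be uniformly bounded continuous functions vanishing outside $(t_j,t_{j+1})$. Suppose that, for some $\Lambda>0$:
\begin{enumerate}
\item[(i)] $P(-\pi^2)\chi_j\ge0$, and $\chi_j=0$ if $U$ is updated in $(t_j,t_{j+1})$;
\item[(ii)] $\gamma_j:=2\pi^2P(-\pi^2)\int\chi_j\le\Lambda h_j$;
\item[(iii)] the $\nu_j=\mathcal L\chi_j$ are measures of uniformly bounded total variation, and $\sum_jw_j\nu_j\le\Lambda w_i\,dt$ on $[t_i,t_{i+1})$ for every $i$ and every positive sequence with $1\le w_{j+1}/w_j\le e^{2\pi^2h_j}$.
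\end{enumerate}
Then the decay rate is at most $\pi^2-\gamma$, where
\[
\gamma=\frac{e^{-22h}}\Lambda\liminf_{J\to\infty}\frac1{t_J}\sum_{j<J}\gamma_j .
\]
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{lem:basic}(b), $\gamma>0$, and $\Phi=O(e^{-2bt})$ for some $b\in(\pi^2-\gamma,\pi^2)$. Since $\gamma\le1$, we have $2b>\frac32\pi^2$. By \eqref{smooth} and Lemma~\ref{lem:basic}(a), $f$ and $\dot s$ are $O(e^{-bt})$.

Let $\Pi(t,x)=2\sum_{k\ge1}k\pi\sin(k\pi x)e^{-k^2\pi^2t}$. Green's formula for the Dirichlet problem on $(0,1)$ gives, in the sense of distributions on $t>0$,
\begin{equation}\label{DN}
q=D(\Theta*f)-\int_0^1\Pi(t,x)u(x,0)\,dx+\int_0^t\Pi(t-t',s(t'))\dot s(t')\,dt' .
\end{equation}
The series shows that
\[
\big|P(\partial_t)\Pi(t,x)-2\pi P(-\pi^2)e^{-\pi^2t}\sin\pi x\big|\le C(1-x)e^{-4\pi^2t}
\]
for $t\ge1$ and $0\le x\le1$. The same bound holds for $0<t\le1$ and $s_0\le x\le1$. Indeed, by the method of images, $\Pi$ is smooth there, vanishes at $x=1$, and vanishes to infinite order at $t=0$. Integration by parts also gives
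\begin{equation}\label{mdot}
\dot m=-\pi^2m+\pi f-\dot s\sin\pi s .
\end{equation}
Apply $P(D)$ to \eqref{DN}, and collect the terms of the first mode using the integral form of \eqref{mdot}. Since $\dot sX=O(e^{-2bt})$, the result is
\[
DU=\mathcal M*f-2\pi P(-\pi^2)m+O(e^{-2bt}),\qquad t\ge1 .
\]
The measure $DU$ is concentrated at the updates, where $\chi_j$ vanishes. Test against mollifications of $\chi_j$ and pass to the limit, using the continuity of $f$. This gives
\begin{equation}\label{cell}
2\pi P(-\pi^2)\int\chi_jm\,dt=\int f\,d\nu_j+O(e^{-2bt_j}).
\end{equation}
By \eqref{mdot}, for $t\in[t_j,t_{j+1}]$,
\begin{equation}\label{mlow}
m(t)\ge e^{-\pi^2(t-t_j)}\Big(m(t_j)+\pi\int_{t_j}^tf\Big)-Ce^{-2bt_j}.
\end{equation}

Put $\epsilon_j=e^{-22h}\gamma_j/\Lambda\le h_j$. For a given $J$, define $w_0=1$ and
\[
\frac{w_{j+1}}{w_j}=\begin{cases}e^{3\pi^2h_j/2},&j<J,\\ e^{\pi^2h_j-\epsilon_j},&j\ge J.\end{cases}
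\]
These weights are admissible in (iii). Since $b>\pi^2-\gamma$, we have $\sum w_je^{-bt_j}<\infty$. By \eqref{Mbound}, $\int f\,d|\nu_j|=O(e^{-bt_j})$. All sums below therefore converge absolutely. Moreover, $w_j\le e^{3\pi^2t_j/2}$, so $\sum w_je^{-2bt_j}$ and $\sum w_j\int_{[0,t_0)}f\,d|\nu_j|$ are bounded independently of $J$.

Let $V_j=w_jm(t_j)$ and $F=\sum_jw_j\int_{t_j}^{t_{j+1}}f$. From \eqref{cell}, \eqref{mlow}, and (iii),
\[
e^{-2\pi^2h}\sum_j\gamma_jV_j\le\pi\Lambda F+C .
\]
Inequality \eqref{mlow} also gives $V_{j+1}\ge e^{-\epsilon_j}(V_j+\pi w_j\int_{t_j}^{t_{j+1}}f)-Cw_je^{-2bt_j}$. Summing over $j$ yields
\[
\pi e^{-2h}F\le\sum_j\epsilon_jV_j+C .
\]
Since $2\pi^2+2<22$, these two estimates bound $\sum\gamma_jV_j$ independently of $J$. Letting $J\to\infty$ gives $\sum\gamma_je^{3\pi^2t_j/2}m(t_j)<\infty$. By Lemma~\ref{lem:basic}(b), $\sum\gamma_j<\infty$. Then $\gamma=0$, a contradiction.
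\end{proof}

The sharp constant needs a particular test function. Let $n=1$, let $Z_*=\max Z=Z(\theta_*)$, and put
\[
\psi(t)=Z_*-Z(\theta_*-t),\qquad\psi_0=\psi\mathbf 1_{[0,1]},\qquad
\mathcal D\chi(t)=-D^3\!\int_0^\infty\frac{\chi(t+y)}{\sqrt{\pi y}}\,dy .
\]
The function $\psi$ is nonnegative, $C^1$, and $1$-periodic, with mean $Z_*$. It has double zeros at the integers. To the left of the support of $\chi$, we have $\mathcal D\chi(t)=-\int\varkappa(t'-t)\chi(t')dt'$, where $\varkappa(y)=\frac{15}{8\sqrt\pi}y^{-7/2}$.

\begin{lemma}\label{lem:hurwitz}
The distribution $\mathcal D\psi_0$ is a finite measure with no atom at $0$ or $1$. If $h_j=t_{j+1}-t_j\in[1,2]$ and $\chi=\sum_{j\ge0}h_j^2\psi_0((\cdot-t_j)/h_j)$, then $\mathcal D\chi\le dt$ on $[t_0,\infty)$, where $\mathcal D$ is applied term by term.
\end{lemma}

\begin{proof}
\emph{Shape of $\psi$.} With $c_0=2(2\pi)^{-5/2}$ we have $Z(\theta)=c_0\sum_{l\ge1}l^{-5/2}\cos(2\pi l\theta-5\pi/4)$. Thus $Z(0)<0$, and we may take $\theta_*\in(0,1)$. Also,
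\[
-\min Z\le\zeta(\tfrac52)c_0<1.35c_0,\qquad Z_*\ge Z(\tfrac58)\ge c_0\Big(1-\tfrac18-\sum_{l\ge3}l^{-5/2}\Big)>0.7c_0 .
\]
Hence $\max\psi\le3Z_*$.

On $(0,1)$, the function $Z''=\zeta(\frac12,\cdot)/\sqrt\pi$ is decreasing. So $\psi''$ decreases on each of $(0,\theta_*)$ and $(\theta_*,1)$. On the first interval, $\psi(t)/t^2=\int_0^1(1-y)\psi''(ty)dy$ is therefore decreasing. On the second, $\psi''\ge\psi''(1)\ge0$ and $\psi'(1)=0$, so $\psi$ is nonincreasing. Thus $\psi(t)/t^2$ is nonincreasing on $(0,1]$.

\emph{Comparison of primitives.} Let $\Psi(y)=\int_0^y\psi$ and $h\ge1$. For all $y$,
\begin{equation}\label{full}
\Psi(y+h)-\Psi(y)\le Z_*+3Z_*(h-1)\le h^3Z_* .
\end{equation}
The ratio $\Psi(y)/y^3$ is nonincreasing on $(0,1]$. By \eqref{full}, it is at most $Z_*=\Psi(1)$ for $y\ge1$. Therefore
\begin{equation}\label{part}
\Psi(y)\le h^3\Psi(y/h),\qquad0\le y\le h .
\end{equation}
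An interval $[t_i,t_i+y]$ consists of complete cells $[t_j,t_{j+1}]$ and at most one incomplete cell. Cut $[0,y]$ into pieces of the same lengths, placing the incomplete piece first. Applying \eqref{part} to that piece and \eqref{full} to the others gives $\int_{t_i}^{t_i+y}\chi\ge\Psi(y)$. Since $\varkappa$ is decreasing, integration by parts gives
\begin{equation}\label{supply}
\int_0^\infty\varkappa(\xi+y)\chi(t_i+y)\,dy\ge S(\xi):=\int_0^\infty\varkappa(\xi+y)\psi(y)\,dy,\qquad\xi>0 .
\end{equation}

\emph{One cell.} The kernel of $\mathcal D$ is a compactly supported distribution plus an integrable function. The operator multiplies $e^{-zt}$, $z\in\ii\mathbb R$, by $z^{5/2}$. The Fourier series of $\psi$ thus gives $\mathcal D\psi=1-\sum_{j\in\mathbb Z}\delta_{\theta_*+j}$. Removing the contribution of $t>1$, we get
\[
\mathcal D\psi_0=E(1-t)\,dt-\delta_{\theta_*}\quad\text{on }(0,1),\qquad E:=1+S .
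\]
Near $0$ and $1$, $\psi_0''$ has bounded variation, so $\mathcal D\psi_0$ is an integrable function there. This proves the first claim.

For $0<\xi<1-\theta_*$, the definition of $\mathcal D$ gives
\[
E(\xi)=\frac d{d\xi}\int_0^\xi\frac{\psi''(1-y)}{\sqrt{\pi(\xi-y)}}\,dy,\qquad
\frac d{dy}\psi''(1-y)=\frac1{2\sqrt\pi}\sum_{l\ge0}(y+\theta_*+l)^{-3/2}.
\]
Using $\int_0^\xi(\xi-y)^{-1/2}(y+a)^{-3/2}dy=2\sqrt\xi/(\sqrt a(\xi+a))$, we obtain
\[
\sqrt\xi\,E(\xi)=\frac{\psi''(1)}{\sqrt\pi}+\frac1\pi\sum_{l\ge0}\frac{\xi}{\sqrt{\theta_*+l}\,(\xi+\theta_*+l)} .
\]
Both sides are real analytic on $(0,\infty)$, so the identity holds for all $\xi>0$. In particular, $\sqrt\xi E(\xi)$ is increasing.

Now let $t\in(t_i,t_{i+1})$ and $\xi=t_{i+1}-t$. Earlier cells do not contribute to $\mathcal D\chi$ at $t$. Cell $i$ contributes at most $h_i^{-1/2}E(\xi/h_i)\le E(\xi)$. By \eqref{supply}, the later cells contribute at most $-S(\xi)$. The total is at most $1$.
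\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:any}]
(a) We may assume $\tau\le1$. Let $h=\tau/2$ and $t_j=1+jh$. The open cells that contain no update have lower density at least $\frac12$. Fix a smooth $\varphi\ge0$ with compact support in $(0,1)$ and integral $1$. On the cells without updates put
\[
\chi_j(t)=\operatorname{sgn}\big(P(-\pi^2)\big)\,h^{n+3/2}\varphi\big((t-t_j)/h\big),
\]
and on the other cells put $\chi_j=0$.

The derivatives of $\chi_j$ up to order $n+2$ are $O(h^{-1/2})$, and $\int_0^{2h}\Theta=O(h^{1/2})$. Hence $|\nu_j|\le C$ on $[t_j-h,t_{j+1}]$. For $t\le t_j-h$, \eqref{Mbound} gives
\[
|\nu_j(t)|\le C\big(h/(t_j-t)\big)^{n+5/2}e^{-3\pi^2(t_j-t)} .
\]
Summing these bounds shows that Lemma~\ref{lem:test} applies with a $\Lambda$ that depends only on $p$. On the cells without updates, $\gamma_j=2\pi^4|p(-\pi^2)|h^{n+5/2}$. This gives (a).

(b) Subdivide the long holding intervals. This produces times $1\le t_0<t_1<\cdots$ with $h_j\in[\tau,2\tau]$ and no update inside a cell. Put
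\[
\chi_j=\tau^{1/2}h_j^2\psi_0\big((\cdot-t_j)/h_j\big),\qquad\chi=\sum_j\chi_j .
\]
Rescaling Lemma~\ref{lem:hurwitz} gives $\mathcal D\chi\le dt$.

Here $P(z)=z^2$. The function $\Theta(t)-(\pi t)^{-1/2}$ vanishes to infinite order at $t=0$. Together with \eqref{Mbound}, this shows that $\mathcal L-\mathcal D$ is convolution with an integrable function. Since $\|\chi\|_\infty\le C\tau^{5/2}$, we get $\sum_j\nu_j\le(1+C\tau^{5/2})\,dt$.

By \eqref{Mbound}, $\mathcal M<0$ on $(0,\infty)$. So on $[t_i,t_{i+1})$ we have $\nu_j\le0$ for $j>i$, and $\nu_j=0$ for $j<i$. For nondecreasing weights, this gives $\sum_jw_j\nu_j\le w_i\sum_j\nu_j$ on that cell. Hence (iii) holds with $\Lambda=1+C\tau^{5/2}$.

Finally, $K_p=2\pi^6Z_*$, so $\gamma_j=K_p\tau^{1/2}h_j^3\ge K_p\tau^{5/2}h_j$. Condition (ii) holds for small $\tau$. Lemma~\ref{lem:test} with $h=\tau$ bounds the decay rate by
\[
\pi^2-\frac{K_p\tau^{5/2}e^{-22\tau}}{1+C\tau^{5/2}},
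\]
which proves (b).
\end{proof}

\section{Examples}

For the integrator of \cite{source}, evaluation of the Hurwitz zeta function gives $\theta_*\approx0.657$ and $Z_*\approx0.01816$. Hence $\lambda^*(\tau)\approx\pi^2-34.9\,\tau^{5/2}$ for small $\tau$. These approximate values are not used in the proofs. For the double integrator of \cite{kk23}, the loss is of order $\tau^{7/2}$.

For a first-order lag $p(z)=z+a$ with $\pi^2/4<a\le\pi^2$, the function $H(\cdot,a)$ is a nonnegative constant. Thus $\lambda^*(\tau)\ge a$ however long the dwell-time is. When $a=\pi^2$, Theorem~\ref{th:main} attains the upper bound of Lemma~\ref{lem:basic}(b) for every $\tau$. In physical units, this is an actuator with time constant $s_{\rm r}^2/(\alpha\pi^2)$.

\section{Conclusion}

Under Assumptions~\ref{as:init}--\ref{as:act}, the root of \eqref{crit} is the best safe decay rate for inputs updated on a clock of period $\tau$, and a feedback with one event-triggered switch attains it. For small $\tau$, updates off the clock cannot improve the order of the loss. For the integrator actuator under a dwell-time constraint, they cannot improve its leading constant either. We have not proved that $\lambda^*(\tau)$ is exactly optimal among all schedules with a fixed dwell-time $\tau$, except when $p(-\pi^2)=0$. The sharp constant for arbitrary schedules with other actuators also remains open.

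\begin{thebibliography}{99}
\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, pp. 3861--3876, 2017.
\bibitem{kdk19} S. Koga, M. Diagne, and M. Krstic, ``Control and state estimation of the one-phase Stefan problem via backstepping design,'' \emph{IEEE Trans. Autom. Control}, vol. 64, pp. 510--525, 2019.
\bibitem{kk23} S. Koga and M. Krstic, ``Safe PDE backstepping QP control with high relative degree CBFs: Stefan model with actuator dynamics,'' \emph{IEEE Trans. Autom. Control}, vol. 68, pp. 7195--7208, 2023.
\bibitem{kk25} S. Koga and M. Krstic, ``Safe stabilization of the Stefan problem with a high-order moving boundary dynamics by PDE backstepping,'' arXiv:2510.06571, 2025.
\bibitem{kk26} S. Koga and M. Krstic, ``Safe trajectory tracking of the Stefan problem with second-order moving boundary dynamics,'' arXiv:2605.25084, 2026.
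\bibitem{tabuada} P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol. 52, pp. 1680--1685, 2007.
\bibitem{taylor} A. J. Taylor, P. Ong, J. Cort\'es, and A. D. Ames, ``Safety-critical event triggered control via input-to-state safe barrier functions,'' \emph{IEEE Control Syst. Lett.}, vol. 5, pp. 749--754, 2021.
\bibitem{espitia} N. Espitia, I. Karafyllis, and M. Krstic, ``Event-triggered boundary control of constant-parameter reaction-diffusion PDEs: A small-gain approach,'' \emph{Automatica}, vol. 128, 109562, 2021.
\bibitem{kkk} S. Koga, I. Karafyllis, and M. Krstic, ``Towards implementation of PDE control for Stefan system: Input-to-state stability and sampled-data design,'' \emph{Automatica}, vol. 127, 109538, 2021.
\bibitem{rd1} B. Rathnayake and M. Diagne, ``Event-based boundary control of one-phase Stefan problem: A static triggering approach,'' in \emph{Proc. American Control Conference}, pp. 2403--2408, 2022.
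\bibitem{rd2} B. Rathnayake and M. Diagne, ``Observer-based event-triggered boundary control of the one-phase Stefan problem,'' arXiv:2210.00412, 2022.
\bibitem{source} S. Koga, C. Demir, and M. Krstic, ``Event-triggered safe stabilizing boundary control for the Stefan PDE system with actuator dynamics,'' arXiv:2210.01454, 2022.
\bibitem{ltz} J. Loh\'eac, E. Tr\'elat, and E. Zuazua, ``Minimal controllability time for the heat equation under unilateral state or control constraints,'' \emph{Math. Models Methods Appl. Sci.}, vol. 27, pp. 1587--1644, 2017.
\bibitem{pz} D. Pighin and E. Zuazua, ``Controllability under positivity constraints of semilinear heat equations,'' arXiv:1711.07678, 2017.
\bibitem{schoenberg} I. J. Schoenberg, \emph{Cardinal Spline Interpolation}. SIAM, 1973.
\bibitem{karlin} S. Karlin, \emph{Total Positivity}, vol. I. Stanford University Press, 1968.
\bibitem{widder} D. V. Widder, \emph{The Laplace Transform}. Princeton University Press, 1941.
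\bibitem{astrom} K. J. \AA str\"om, P. Hagander, and J. Sternby, ``Zeros of sampled systems,'' \emph{Automatica}, vol. 20, pp. 31--38, 1984.
\bibitem{fp} A. Fasano and M. Primicerio, ``General free-boundary problems for the heat equation, I,'' \emph{J. Math. Anal. Appl.}, vol. 57, pp. 694--723, 1977.
\bibitem{apostol} T. M. Apostol, \emph{Introduction to Analytic Number Theory}. Springer, 1976.
\end{thebibliography}

\end{document}
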